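\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\sL}{\mathsf L}
\newcommand{\sn}{\mathsf n}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\Rd}{Rd}
\DeclareMathOperator{\Quo}{Quo}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\mul}{mul}

\title{The Capacity of a Diffusion Policy Is\\ Network Size Times Lipschitz Budget}
\author{Claude}
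\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion policy draws an action by running a stochastic differential equation whose drift is a neural network of size $s$ and Lipschitz budget $K$. Vu, Xu, Zhang and Zhang bounded its approximation error by $1/K+s^{-2/m}$ and its estimation error by $\sqrt{sK/n}$, where $m$ is the state dimension and $n$ the sample size. We determine both errors, up to logarithms, in every action dimension $d\ge4$. Despite nondegenerate Brownian noise, the policy can retrieve about $K$ bits from each network parameter. The optimal approximation error is therefore $1/K+(sK)^{-2/m}$. For multimodal targets and action-independent volatility it is $1/K+(sK)^{-2/(m+d)}$. A drift with $O(\log(1/\varepsilon))$ parameters reaches value gap $\varepsilon$, whereas Gaussian policies and dissipative drifts need about $\varepsilon^{-m/2}$ parameters. The same construction shows that no learner can avoid the estimation term $\sqrt{sK/n}$ when $s\le K^{m-1}$. For $m\ge2$ it also improves the finite-sample rate of the generic drift class from $n^{-2/(m+6)}$ to $n^{-2/(m+4)}$. If the diffusion paths are confined to radius $R$, the product $sK$ is replaced by $s\min\{K,\log R\}$. In action dimension one the gain in approximation disappears.
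\end{abstract}

\section{Introduction}

Diffusion policies are widely used in continuous-action reinforcement learning (RL) \cite{chi,wang}. A Gaussian policy evaluates its network once per action. A diffusion policy feeds the output of its network back into the input along a stochastic differential equation. One would like to know what this feedback adds, and what it costs in data.

Vu, Xu, Zhang and Zhang \cite{vu} proposed to measure the feedback by the Lipschitz constant $K$ of the drift. For ReLU drifts of size $s$, states in $[0,1]^m$ and $n$ trajectories, they bound the value gap by
\begin{equation}\label{eq:old}
\widetilde O\Big(\frac1K+s^{-2/m}+\sqrt{\frac{sK}{n}}\Big),
\end{equation}
and they show that the first term is necessary. Optimizing gives $n^{-2/(m+6)}$. For dissipative drifts they remove $K$ from the last term and obtain $n^{-2/(m+4)}$.

The first two terms of \eqref{eq:old} come from a mean-reverting drift, whose terminal law is Gaussian when the volatility is constant. So the bound charges a factor $K$ for general feedback and shows no gain over a Gaussian policy. Two questions remain.
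\begin{enumerate}
\item \textbf{Expressivity beyond Gaussian policies.} Can a diffusion policy approximate optimal policies better than a Gaussian policy with a network of the same size? What is the optimal rate in $(s,K)$?
\item \textbf{Necessity of the statistical cost.} Is the factor $K$ in the estimation error real, and which property of the drift causes it?
\end{enumerate}
Earlier work suggests a negative answer to both. Noise usually erases the fine information that iteration would exploit. For example, it lowers the sample complexity of recurrent networks from linear to logarithmic in the number of steps \cite{pour}. We show that diffusion policies escape this effect.

\subsection{Our contributions}

First, we prove a storage theorem (Theorem~\ref{thm:table}). Let the action dimension be $d\ge4$. A drift of size $s$ can store any table of order $sK/\log K$ actions, indexed by a grid of states with mesh at least $1/K$. The diffusion returns the entry for the current state with truncated squared error $O(1/K)$. This holds at every state and under state-dependent volatility. It uses polynomially bounded weights and no coordinates other than the action.

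Second, we find the optimal approximation rates (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Up to logarithms, the worst-case value gap is
\[
\frac1K+(sD)^{-2/m},\qquad D=\min\{K,\log R\},
\]
where $R$ is the radius that the diffusion paths may reach. For multimodal targets the exponent is $2/(m+d)$. Generic drifts have $D=K$, while dissipative or bounded drifts have $D=O(\log K)$. Gaussian policies, and all drifts in dimension $d=1$, are limited to $s^{-2/m}$.

Third, we show that the same product $sD$ sets the statistical cost (Theorem~\ref{thm:stat}). The lower bound applies to all learners, so the factor $K$ in \eqref{eq:old} is real. But the approximation error improves by the same factor. The correct trade-off for the generic class is
\[
\widetilde O\Big(\frac1K+(sK)^{-2/m}+\sqrt{\frac{sK}{n}}\Big),
\]
which gives $n^{-2/(m+4)}$ for $m\ge2$ without dissipativity (Corollary~\ref{cor:rate}).

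\subsection{Related literature}

\paragraph{Theory of diffusion policies and neural SDEs.}
The model, the drift class and the $1/K$ barrier are due to \cite{vu}, which is the closest work. Jiao et al.\ \cite{jiao} give finite-sample bounds for a diffusion actor--critic method. Universal approximation by neural SDEs is studied in \cite{tzen,kwossek}. These works let the network approximate a prescribed drift. We know of no earlier matching bounds in both network size and drift budget.

\paragraph{Bit extraction and iterated networks.}
Storing many bits in one weight is the bit-extraction method of Bartlett, Maiorov and Meir \cite{bmm}. Yarotsky \cite{yar18} brought it into approximation theory. Without noise, recurrent networks have VC dimension at least of order size times length \cite{koiran}. Zhang, Lu and Zhao \cite{zlz} showed that $k$ compositions of one fixed-size ReLU map approximate Lipschitz functions at rate $k^{-1/m}$. That is the nearest noiseless analogue of our upper bound. Their map acts on $5m+5$ or more coordinates and has no prescribed Lipschitz budget.

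\paragraph{Computation with noise.}
Noise limits the memory of bounded analog systems \cite{maass}. Fathollah Pour and Ashtiani \cite{pour} proved the logarithmic bound quoted above for noisy sigmoid recurrent networks, using covers in total variation. Our bound for confined drifts is a continuous-time relative of theirs. On the constructive side, we borrow the digit shift from Moore \cite{moore} and the use of two alternately updated registers from Branicky \cite{branicky}. The idea that an unbounded state space protects a computation from perturbations appears in \cite{graca}. Liu \cite{liu} applies it to diffusion models through counter machines, which are exponentially slow. Our rate requires a number of bits linear in the running time, although the weights are exponentially smaller than the states visited.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:expr} states the storage theorem and the approximation rates, and Section~\ref{sec:stat} treats learning. Section~\ref{sec:concl} discusses limitations. The appendices contain the proofs.

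We write $\|\cdot\|$ for the Euclidean norm and $y_+=\max\{y,0\}$. For $g\ge0$ we set $\clip_g(y)=\max\{-g,\min\{g,y\}\}$, coordinatewise for vectors. The constants $c,C$, and those in $O(\cdot)$, depend only on the fixed data of Section~\ref{sec:prelim}, including $m$, $d$ and $T$. They never depend on $K,s,R,n$.

\section{Preliminaries on MDPs and diffusion policies}\label{sec:prelim}

\paragraph{Markov decision process.}
The state space is $\cX=[0,1]^m$ and the action space is $\R^d$. Rewards satisfy $|r|\le r_{\max}$, the discount is $\gamma\in[0,1)$, and the initial law is $\rho$. We write $V^\pi$ for the value of a policy, and $V^\star,Q^\star$ for the optimal value functions, which we assume measurable.

\begin{asmp}[Regular optimal selector]\label{ass:mdp}
There is an $L_\star$-Lipschitz map $g^\star:\cX\to[-R_0,R_0]^d$ with
$0\le V^\star(x)-Q^\star(x,a)\le L_Q\|a-g^\star(x)\|^2$ for all $(x,a)$.
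\end{asmp}
Fix $\gamma$ and $r_{\max},R_0,L_\star,L_Q\ge1$. Let $\mathfrak M$ be the class of MDPs satisfying Assumption~\ref{ass:mdp}.

\paragraph{Diffusion policy.}
Fix $T>0$ and a law $\mu_0$ with finite second moment. The policy $\pi_f(\cdot|x)$ is the law of $\bar a^x_T$, where
\begin{equation}\label{eq:sde}
d\bar a^x_t=f(t,\bar a^x_t,x)\,dt+\sigma(t,\bar a^x_t,x)\,dB_t,\qquad \bar a^x_0\sim\mu_0 .
\end{equation}
We put $V(f)=V^{\pi_f}(\rho)$. The next assumption is always in force.

\begin{asmp}[Volatility]\label{ass:vol}
The map $\sigma$ is measurable, Lipschitz in $(a,x)$ uniformly in $t$, and satisfies $\kappa I_d\preceq\sigma\sigma^\top\preceq\Lambda I_d$ with $\kappa>0$.
\end{asmp}

\paragraph{ReLU drift classes.}
Let $s\ge1$ be an integer and $\sL=\log(eKs)$. A ReLU network has \emph{size $s$} if it has at most $C_0s\sL$ nonzero parameters, depth at most $C_0\sL$, width at most $C_0s$, and parameters bounded by $(eKs)^{C_0}$. Fix $\ell_1,\ell_2>0$. The class $\cF_{K,s}$ consists of the drifts $f=K\Psi$, where $\Psi(t,a,x)$ has size $s$ and
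\begin{equation}\label{eq:class}
\|\Psi(t,a,x)-\Psi(t,a',x')\|\le\|a-a'\|+\ell_2\|x-x'\|,\qquad \|\Psi(t,0,x)\|\le\ell_1 .
\end{equation}
This is the class of \cite[Section~4]{vu}, with $Ks$ in place of $s$ in the logarithms and the weight bound. The two agree, up to the value of $C_0$, when $K$ is at most a fixed power of $s$. That covers the tunings in \cite{vu}; our version also admits very small $s$.

\paragraph{Range of the paths.}
Let $p_f(x,R)=\sP(\sup_{t\le T}\|\bar a^x_t\|>R)$, and define
\[
\cF^R_{K,s}=\Big\{f\in\cF_{K,s}:\ \sup_xp_f(x,R)\le 1/K\Big\},\qquad D=\min\{K,\log R\}.
\]
Throughout, $K\ge K_0$ and $K^{C_1}\le R\le\infty$, where $C_0,C_1,K_0$ are sufficiently large constants. The case $R=\infty$ is the generic class $\cF_{K,s}$, with $D=K$.

\begin{rmk}[Dissipative and bounded drifts]\label{rmk:conf}
If $f\in\cF_{K,s}$ is dissipative, or if $\|\Psi\|\le C$, then $\langle a,f(t,a,x)\rangle\le CK\|a\|$. It\^o's formula for $(1+\|a\|^2)^{1/2}$ and Doob's inequality give $\E\sup_t\|\bar a^x_t\|\le CK$. Such drifts therefore lie in $\cF^R_{K,s}$ with $R=K^{C_1}$, where $D=O(\log K)$.
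\end{rmk}

\section{Expressivity of diffusion policies}\label{sec:expr}

We measure expressivity in two ways. The first is the worst-case value gap
\[
\cE(K,s,R)=\sup_{\mathfrak M}\ \inf_{f\in\cF^R_{K,s}}\big(V^\star(\rho)-V(f)\big).
\]
The second concerns stochastic targets. Let $W(\mu,\mu')^2=\inf\E[\|a-a'\|^2\wedge1]$, where the infimum is over couplings. Then $W$ is a metric and $W^2\le\TV$. Let $\Pi$ be the set of policies supported in $[-R_0,R_0]^d$ with $W(\pi(\cdot|x),\pi(\cdot|x'))\le L_\star\|x-x'\|$. They may have any number of modes and need not have densities. Put
\[
\cE_W(K,s,R)=\sup_{\pi\in\Pi}\ \inf_{f\in\cF^R_{K,s}}\ \sup_x W\big(\pi_f(\cdot|x),\pi(\cdot|x)\big)^2 .
\]

\subsection{Upper bounds by storing a table in the drift}

Let $\cX_q=\{0,1/q,\dots,1\}^m$. The table below has $I$ actions at each grid state. The case $I=1$ suffices for deterministic targets.

\begin{thm}[Storage and retrieval]\label{thm:table}
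Let $d\ge4$. There is $c_1>0$ with the following property. Let $1\le q\le K$ and $1\le I\le K^d$ be integers with
\[
N:=I(q+1)^m\le c_1\,sD/\log K .
\]
If $I>1$, assume that $\sigma$ does not depend on $a$. Let $y:\cX_q\times\{0,\dots,I-1\}\to[-R_0,R_0]^d$ be arbitrary. Then there is $f\in\cF^R_{K,s}$ such that, for every $x\in\cX$, there are random variables $\hat X\in\cX_q$ and $\iota\in\{0,\dots,I-1\}$ satisfying:
\begin{enumerate}
\item[(i)] $\E\big[\|\bar a^x_T-y(\hat X,\iota)\|^2\wedge1\big]\le C/K$;
\item[(ii)] $\E\|\hat X-x\|^2\le C/q^2$, and $\sP(\hat X\ne x)\le Cq^2/K^2$ if $x\in\cX_q$;
\item[(iii)] $\iota$ is independent of $\hat X$, and its law is within $C/K^2$ of uniform in total variation.
\end{enumerate}
\end{thm}

The proof occupies Appendices~\ref{app:blocks}--\ref{app:table}. The table is cut into $s$ rows, and each row is stored in the digits of one real number. A planar flow loads the right row and shifts digits until the wanted entry is on top. Noise would destroy all but $O(\log K)$ of these digits. The diffusion therefore first inflates the action by a factor $e^{cD}$, runs the flow at that scale, and then deflates.

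The main obstacle is that at this scale the biases and the inputs $t,x$ have a negligible effect. The network cannot use $t$ to decide when to shift or when to return. We spend two further coordinates on this. One replaces the biases, and its ratio to the other replaces time. The whole excursion is then driven by a single autonomous, positively homogeneous ReLU field. This is where $d\ge4$ is used.

\begin{thm}[Approximation upper bounds]\label{thm:upper}
Let $d\ge4$. Then
\[
\cE(K,s,R)\le C\Big[\frac1K+\Big(\frac{\log K}{sD}\Big)^{2/m}\Big].
\]
If $\sigma$ does not depend on $a$, the same bound holds for $\cE_W$ with exponent $2/(m+d)$.
\end{thm}
See Appendix~\ref{app:upper} for the proof.

\subsection{Matching lower bounds}

The lower bounds count the policies that the class can tell apart. They hold in every dimension.

\begin{prop}[Localized partition]\label{prop:cells}
Let $\varrho\ge1$ and $0<\varepsilon<1$. The class $\cF_{K,s}$ can be partitioned into at most $\exp\{Cs\sL(\sL^2+\log(\varrho/\varepsilon))\}$ cells such that any $f,g$ in one cell satisfy
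\[
\TV\big(\pi_f(\cdot|x),\pi_g(\cdot|x)\big)\le\varepsilon+p_f(x,\varrho)\qquad\text{for all }x .
\]
Moreover, $p_f(x,\varrho)\le e^{CK}/\varrho$ for every $f\in\cF_{K,s}$.
\end{prop}

For comparison, call a policy \emph{one-pass} if its action is $\Psi(\zeta,x)$ or $\Psi(x)+\Psi'(x)\zeta$. Here $\Psi$ and the matrix-valued $\Psi'$ are networks of size $s$ with no slope constraint, and $\zeta\in\R^d$ has a fixed law with finite second moment. Gaussian policies are the main example.

\begin{thm}[Approximation lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every $d\ge1$,
\[
\cE(K,s,R)\ge c\Big[\frac1K+(sD\sL^3)^{-2/m}\Big],
\]
and the same bound holds for $\cE_W$ with exponent $2/(m+d)$.
\item[(b)] If $d=1$, then $\cE(K,s,\infty)\ge c\,[1/K+(s\sL^3)^{-2/m}]$.
\item[(c)] The worst-case value gap over $\mathfrak M$ of the best one-pass policy is at least $c\,(s\sL^3)^{-2/m}$.
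\end{enumerate}
\end{thm}

\begin{cor}[Capacity]\label{cor:cap}
Let $d\ge4$. Let $\mathcal N$ be the largest number of drifts in $\cF^R_{K,s}$ whose policies are pairwise at distance at least $1/2$ in $\sup_x\TV$. Then
\[
c\min\{sD/\log K,\ K^m\}\le\log\mathcal N\le CsD\sL^3 .
\]
\end{cor}
These three results are proved in Appendices~\ref{app:cells} and~\ref{app:lower}.

\begin{rmk}[Exponential separation]
Let $d\ge4$ and $m\ge2$. Take $s=1$ and $K\asymp\varepsilon^{-m/2}\log(1/\varepsilon)$. By Theorem~\ref{thm:upper}, a drift with $O(\log(1/\varepsilon))$ parameters reaches value gap $\varepsilon$. By Theorem~\ref{thm:lower} and Remark~\ref{rmk:conf}, one-pass policies, dissipative drifts and bounded drifts need $s\ge\varepsilon^{-m/2}/\operatorname{polylog}(1/\varepsilon)$ for any $K$ polynomial in $1/\varepsilon$. The optimal policies here are deterministic, so this advantage does not come from multimodality.
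\end{rmk}

\section{Approximation--estimation trade-off in $sD$}\label{sec:stat}

As in \cite{vu}, the learner holds $n$ independent simulation seeds and can run any policy on each of them. Let $\widehat V_n(f)$ be the average of the $n$ discounted returns of $\pi_f$. Observed rewards may be noisy, provided they are bounded by $r_{\max}$ and have conditional mean $r$.

\begin{thm}[The statistical cost of the budget]\label{thm:stat}
\leavevmode
\begin{enumerate}
\item[(a)] Every nonempty $\mathcal G\subseteq\cF^R_{K,s}$ has a finite subset, chosen without reference to the MDP, with the following property. In every MDP, a maximizer $\widehat f$ of $\widehat V_n$ over this subset satisfies, with probability at least $1-\delta$,
\[
\sup_{f\in\mathcal G}V(f)-V(\widehat f)\le C\sqrt{\frac{sD\log^3(eKsn)+\log(2/\delta)}{n}}+\frac CK\,\mathbf 1_{\{R<\infty\}} .
\]
\item[(b)] Let $d\ge4$, $\gamma=0$ and $n\ge C$. For every learner, even one that may output an arbitrary policy $\widehat\pi$, there is an MDP with
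\[
\sup_{f\in\cF^R_{K,s}}V(f)-\E V^{\widehat\pi}(\rho)\ge c\sqrt{\frac{\min\{sD/\log K,\ K^m,\ n\}}{n}} .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:stat}. For the generic class with $sK\le\min\{K^m,n\}$, both bounds equal $\sqrt{sK/n}$ up to logarithms. Adding Theorem~\ref{thm:upper} to part (a) gives the full trade-off.

\begin{cor}[Finite-sample value gap]\label{cor:rate}
Let $d\ge4$ and $\mathcal G=\cF^R_{K,s}$. In every MDP in $\mathfrak M$, with probability at least $1-1/n$,
\[
V^\star(\rho)-V(\widehat f)=\widetilde O\Big(\frac1K+(sD)^{-2/m}+\sqrt{\frac{sD}{n}}\Big),
\]
where $\widetilde O$ hides powers of $\log(Ksn)$. This is $\widetilde O(n^{-2/(m+4)})$ whenever $sD\asymp n^{m/(m+4)}$ and $K\ge n^{2/(m+4)}$.
\end{cor}

\begin{rmk}[Choosing $s$ and $K$]
For the generic class with $m\ge2$, the sample size determines the product $sK$. One may take $K\asymp n^{2/(m+4)}$ and $s\asymp n^{(m-2)/(m+4)}$, or $s=1$ and $K\asymp n^{m/(m+4)}$, or anything in between. For $m\ge3$ the first choice has $K=O(s^2)$, so it lies in the original class of \cite{vu}.
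\end{rmk}

\begin{rmk}[Scope of the lower bound]
At the tuning $K\asymp n^{2/(m+6)}$, $s\asymp K^{m/2}$ of \cite{vu} with $m\ge2$, part (b) gives $n^{-2/(m+6)}/\sqrt{\log n}$. Their rate is thus the true cost of competing with that class. The hard instances need not satisfy Assumption~\ref{ass:mdp}, and we do not claim that $n^{-2/(m+4)}$ is minimax over $\mathfrak M$.
\end{rmk}

\section{Conclusion}\label{sec:concl}

For $d\ge4$, the expressivity and the statistical cost of a neural diffusion policy are both governed by $s\min\{K,\log R\}$, apart from the noise floor $1/K$. The budget multiplies the effective size of the network only when the paths may travel exponentially far. Bounding the output of the network removes the extra statistical cost, with no need to enforce dissipativity. It also removes the extra expressivity.

These results describe the policy class, and not what gradient training finds in it. The construction uses weights with about $D$ significant bits, which a counting argument shows to be unavoidable. The estimator is not computationally efficient. We have not settled $d=2,3$. There the directions of a homogeneous field move on a sphere of dimension at most two, which suggests that the gain is absent.

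\appendix
\section{Proofs for Section~\ref{sec:expr}}

In Appendices~\ref{app:blocks}--\ref{app:table}, a quantity is \emph{polynomial} if it is at most $K^C$. The constants in these four subsections do not depend on $C_0$ or $C_1$. A network is \emph{$s$-light} if it has $O(s+\log K)$ nonzero parameters, depth $O(\log K)$, width $O(s)$ and polynomial weights. This property survives boundedly many sums, compositions, maxima and minima. An $s$-light network has size $s$ once $C_0$ is large.

\subsection{Auxiliary facts}\label{app:blocks}

\begin{lem}[ReLU building blocks]\label{lem:blocks}
Let $0<\eta\le1/4$ and $Z\ge1$, let $J\ge1$ be an integer, and let $1/\eta,J,Z,1/\varepsilon$ be polynomial. There are $1$-light networks with the following properties. The identities in (a)--(c) hold on any prescribed polynomial range, and their Lipschitz bounds are global.
\begin{enumerate}
\item[(a)] $\tri(y)$ is the distance from $y$ to $\mathbb Z$. It is $1$-Lipschitz.
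\item[(b)] $\Rd_\eta(y)=k$ if $k\in\mathbb Z$ and $|y-k|\le\frac12-\eta$. It is $(1+\frac1{2\eta})$-Lipschitz. We write $\Rd=\Rd_{1/4}$.
\item[(c)] On integers, $\Quo_J$ and $\Rem_J$ are the quotient and remainder modulo $J$. Their Lipschitz constants are at most $3$ and $4J$.
\item[(d)] On $[-1,1]\times[-Z,Z]$ we have $|\mul_Z(\lambda,z)-\lambda z|\le\varepsilon$ and $\mul_Z(0,z)=0$. This map is $2$-Lipschitz in $z$ and $2Z$-Lipschitz in $\lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), start from $\min\{|y|,2^j\}$. Apply the folds $y\mapsto2^k-|y-2^k|$ for $k=j-1,\dots,-1$, as in \cite{telg}. Each preserves the distance to $\mathbb Z$, and the result lies in $[0,\frac12]$.

For (b), put
\[
\Rd_\eta(y)=y-\clip_{\tri(y)}\Big(\frac{1/4-\tri(y-1/4)}{2\eta}\Big).
\]
If $y=k+e$ with $|e|\le\frac12-\eta$, the numerator has the sign of $e$ and modulus $\min\{|e|,\frac12-|e|\}\ge2\eta|e|$. So the clipped term equals $e$.

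For (c), take $\Quo_J(y)=\Rd_{1/(4J)}\big((y-\frac{J-1}2)/J\big)$ and $\Rem_J(y)=y-J\Quo_J(y)$.

For (d), let $\psi$ be the piecewise linear interpolant of $y^2$ on the grid $2^{-j}\mathbb Z\cap[0,1]$. It is $2$-Lipschitz, has error at most $4^{-j}$, and is a ReLU network of bounded width and depth $O(j)$ \cite[Proposition~2]{yar17}. Take $\mul_Z(\lambda,z)=Z\psi(\frac12|\lambda+z/Z|)-Z\psi(\frac12|\lambda-z/Z|)$.
\end{proof}

Estimates of the next type are known; see \cite{az}. Put $\alpha=\kappa/\Lambda$.

\begin{lem}[Small balls]\label{lem:ball}
Let $\Xi$ be a continuous martingale on $[0,t_1]$ with $\Xi_0=0$ and $d\langle\Xi\rangle_t=\varpi_t\,j(t)\,dt$. Assume that $\varpi_t\in[\kappa,\Lambda]$ and that $j\ge0$ is deterministic. Then, for all $z\in\R$ and $\varepsilon>0$,
\[
\sP(|\Xi_{t_1}-z|\le\varepsilon)\le2\Big(\varepsilon^2\Big/\Lambda\!\int_0^{t_1}\!j\Big)^{\alpha/2}.
\]
\end{lem}

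\begin{proof}
Let $S_t=\varepsilon^2+\Lambda\int_t^{t_1}j$ and $X_t=S_t^{-\alpha/2}\exp(-(\Xi_t-z)^2/2S_t)$. By It\^o's formula, the drift of $X$ is
\[
jX\Big[\frac{\kappa-\varpi}{2S}+\frac{(\varpi-\Lambda)(\Xi-z)^2}{2S^2}\Big]\le0 .
\]
Hence $e^{-1/2}\varepsilon^{-\alpha}\,\sP(|\Xi_{t_1}-z|\le\varepsilon)\le\E X_{t_1}\le S_0^{-\alpha/2}$.
\end{proof}

\subsection{A planar flow that reads a table}\label{app:plane}

The \emph{gate} of an interval with ramp $\zeta$ is the function $\min\{1,\zeta^{-1}\operatorname{dist}(\tau,\text{complement of the interval})\}$.

\begin{lem}[Noiseless retrieval]\label{lem:plane}
Let $s,J,Q\ge1$ be polynomial integers and $h=\log(16Q)$. Let $b_0,\dots,b_{sJ-1}$ be integers in $[-Q,Q]$. There are a polynomial $P\ge12Q$ and an $s$-light network $F(\tau,z)\in\R^2$, with $z=(u,v)$, as follows. Its Lipschitz constant in $z$ is bounded by an absolute constant. Its values and its Lipschitz constant in $\tau$ are polynomial. For each $\sn\in\{0,\dots,sJ-1\}$:
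\begin{enumerate}
\item[(i)] $F(\tau,z)=0$ if $\tau\notin(0,6hJ)$ and $|v-P\sn|\le Q+2$.
\item[(ii)] If $\dot z=F(\tau,z)$, $|u(0)|\le1$ and $|v(0)-P\sn|\le1$, then $|u|\le8Q$ and $|v-P\sn|\le Q+1$ for all $\tau\ge0$, and $|u(6hJ)-b_\sn|\le3/16$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1: the field.}
Write $\sn=iJ+j$ with $0\le j<J$. Define
\[
\sn(v)=\Rd(v/P),\qquad i(v)=\Quo_J(\sn(v)),\qquad j(v)=\Rem_J(\sn(v)).
\]
These equal $\sn,i,j$ whenever $|v-P\sn|\le P/4$. Let $\Theta$ be the piecewise linear interpolant of values $\Theta(i)=\vartheta_i\in[-Q-1,Q+1]$, $0\le i<s$, extended by constants. The values are chosen in Step~3. This is the only part that needs $O(s)$ parameters.

All gates have ramp $\zeta=1/(100Q)$. Let $g_0$ be the gate of $[0,3hJ]$. For $l=1,2,3$, let $g_l$ be the $3h$-periodic extension of the gate of $[(l-1)h,lh]$. It is $1$-light on the range we need, since
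\[
g_l(\tau)=\min\Big\{1,\ \zeta^{-1}\Big(\frac h2-3h\tri\Big(\frac{\tau-(l-\frac12)h}{3h}\Big)\Big)_+\Big\}.
\]
Let $\hat\tau=(\min\{\tau-3hJ,\ 3h\,j(v)\})_+$. This is a clock that stops after $j$ periods. Define $F$ by
\begin{align*}
\dot u&=\clip_{8Qg_0(\tau)}\big(\Theta(i(v))-u\big)-\clip_{8Qg_2(\hat\tau)}\big(\Rd(v-P\sn(v))/h\big)+\clip_{8Qg_3(\hat\tau)}(u),\\
\dot v&=\clip_{8Qg_1(\hat\tau)}\big(P\sn(v)+\Rd(u)-v\big).
\end{align*}
The maps $\Rd$ and $P\sn(\cdot)$ are $3$-Lipschitz. The functions $\Theta(i(v))$ and $8Qg_l(\hat\tau)$ have Lipschitz constant $O(Q^2hJ/P)$ in $v$, which is at most $1$ for a polynomial $P$. This proves the Lipschitz claims. Property (i) holds because the periodic gates vanish on $3h\mathbb Z$.

\textbf{Step 2: one period.}
Suppose that a period starts with $|v-P\sn|\le Q+1$ and $|u-b|\le1/4$, for an integer $|b|\le Q$. It has three parts of length $h$.

In the first part, $u$ is fixed and $v$ moves monotonically toward $P\sn+b$. It ends within $(2Q+1)e^{-h+2\zeta}\le1/4$ of that point. For the rest of the period $v$ is fixed and $\Rd(v-P\sn(v))=b$.

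In the second part, $u$ is translated by an amount that depends only on $b$. This amount is within $2\zeta Q=1/50$ of $-b$, so afterwards $|u|\le1/2$.

In the third part, $u$ is multiplied by a factor in $[16Qe^{-2\zeta},16Q]$, and $|u|\le8Q$ throughout.

So the period acts on $u$ by a map $S_b$ that depends only on $b$. This map is $16Q$-Lipschitz, being a translation followed by the time-$h$ flow of a $1$-Lipschitz field. Also $(\frac18-\frac1{50})16Qe^{-2\zeta}\ge Q+\frac18$. By the intermediate value theorem,
\begin{equation}\label{eq:cover}
S_b\big([b-\tfrac18,b+\tfrac18]\big)\supseteq[-Q-\tfrac18,Q+\tfrac18].
\end{equation}

\textbf{Step 3: storing a row.}
Fix $i$. Using \eqref{eq:cover} and going backward in $k$, choose $u_0,\dots,u_{J-1}$ with
\[
|u_k-b_{iJ+k}|\le\tfrac18,\qquad u_{k+1}=S_{b_{iJ+k}}(u_k).
\]
Set $\vartheta_i=u_0$. On $[0,3hJ]$ only the gate $g_0$ is open. It brings $u$ within $(Q+2)e^{2\zeta}(16Q)^{-3J}\le(16Q)^{-J}/16$ of $\vartheta_i$. By induction, after $k\le j$ periods $u$ is within $(16Q)^{k-J}/16\le1/16$ of $u_k$. Hence Step~2 applies to each period. The motion stops after $j$ periods, which proves (ii).
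\end{proof}

\subsection{Running the planar flow above the noise}\label{app:lift}

Write $a=(u,v,w,\chi,a_5,\dots,a_d)$. Put $U=K^2$ and $\nu=\sqrt K$.

\begin{lem}[Homogeneous lift]\label{lem:lift}
There is an absolute constant $L_1\ge1$ with the following property. In the setting of Lemma~\ref{lem:plane}, suppose that $\Delta:=24L_1hJ\le KT$. Then there are a polynomial $G\ge PsJ$ and an $s$-light, $L_1$-Lipschitz network $H:\R^d\to\R^d$ with $H(0)=0$, as follows. Let $Y$ be a continuous path on $[0,3\Delta]$ with
\[
Y_0=(0,UP\sn,GU,0,\dots,0)+O(\nu),\qquad\Big\|Y_\tau-Y_0-\int_0^\tau H(Y_{\tau'})\,d\tau'\Big\|\le\nu .
\]
Then $\sup_\tau\|Y_\tau\|\le CGUe^{\Delta/2}$ and $\|Y_{3\Delta}\|\le CGU$. The first coordinate of $Y_{3\Delta}$ is within $U/5$ of $Ub_\sn$.
\end{lem}

\begin{proof}
\textbf{Step 1: the field.}
Let $Z=2PsJ$ and $\lambda(\theta)=\clip_1\big((1-\theta)_+-(\theta-2)_+\big)$. Thus $\lambda$ is positive before $1$, zero on $[1,2]$, and negative after $2$. On the box $[-1,4]\times[-Z,Z]^2$ define
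\[
\psi_1(\theta,z)=F(\Delta(\theta-1),z)+\mul_Z(\lambda(\theta),z),\qquad
\psi_2(\theta)=\Delta^{-1}+\mul_4(\lambda(\theta),\theta),
\]
where $\mul_Z$ acts on each coordinate of $z$. Extend $\psi_1,\lambda,\psi_2$ by first clipping the inputs to the box. For $w>0$ put
\[
\theta=\frac\chi w,\qquad z=\frac{G\,(u,v)}w,\qquad
H(a)=w\Big(\frac{\psi_1(\theta,z)}G,\ \lambda(\theta),\ \psi_2(\theta),\ 0,\dots,0\Big),
\]
and put $H=0$ for $w\le0$.

To realize $H$, take the network for $(\psi_1/G,\lambda,\psi_2)$, give it the inputs $(\chi,Gu,Gv)$, and multiply every bias by $w_+$. This costs one more neuron per layer. For $w>0$ the result is $H$, by positive homogeneity of the ReLU. For $w\le0$ the clipping stage outputs zero, and so does the network.

For $w>0$, the derivatives of $w\psi_1/G$ in $(u,v)$, $\chi$ and $w$ are almost everywhere
\[
\partial_z\psi_1,\qquad\partial_\theta\psi_1/G,\qquad\big(\psi_1-\theta\,\partial_\theta\psi_1-(\partial_z\psi_1)z\big)/G .
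\]
The first is bounded by an absolute constant. A partial derivative of $\psi_1$ vanishes when its variable is outside the clipping range. So the other two numerators are polynomial, and we choose a polynomial $G\ge K^2Z$ that exceeds them. The same computation bounds the derivatives of $w\lambda$ and $w\psi_2$ by absolute constants. This defines $L_1$, uniformly over $1\le\Delta\le KT$ and over the accuracy of $\mul$. Finally, put $\delta=\nu/U=K^{-3/2}$ and give both product networks accuracy $\delta/G$.

\textbf{Step 2: the clock and the scale.}
Let $\hat Y_\tau=Y_0+\int_0^\tau H(Y_{\tau'})d\tau'$. Then $\|\hat Y-Y\|\le\nu$, and the derivative of $\hat Y$ is within $L_1\nu$ of $H(\hat Y)$. From now on $w,\theta,z$ refer to $\hat Y$. As long as $w\ge GU/2$ and $\theta\in[-1,4]$, the quotient rule gives
\[
\dot\theta=\Delta^{-1}+O(\delta/G),\qquad\frac{d}{d\tau}\log w=\lambda(\theta)+O(\delta/G).
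\]
Initially $\theta$ and $\log(w/GU)$ are $O(\delta/G)$. Integrating, and using $\Delta\le KT$ and $G\ge K^2Z$, we get
\begin{equation}\label{eq:clock}
\theta=\frac\tau\Delta+O\Big(\frac{K\delta}G\Big),\qquad
\log\frac w{GU}=\int_0^\tau\lambda(\tau'/\Delta)\,d\tau'+O\Big(\frac\delta Z\Big).
\end{equation}
The integral lies in $[0,\Delta/2]$. It equals $\Delta/2$ on $[\Delta,2\Delta]$ and vanishes at $3\Delta$. So the two conditions never fail, and \eqref{eq:clock} holds on $[0,3\Delta]$. Moreover, while $z\in[-Z,Z]^2$,
\begin{equation}\label{eq:z}
\dot z=F(\Delta(\theta-1),z)+O(\delta).
\end{equation}

\textbf{Step 3: inflation, retrieval and deflation.}
The function $\theta$ is increasing, and it reaches $1$ at a time $\tau_1=\Delta+O(\delta)$. Initially $z=(0,P\sn)+O(\delta)$. By \eqref{eq:z} and Lemma~\ref{lem:plane}(i), $z$ moves by $O(K\delta)=O(K^{-1/2})$ before $\tau_1$.

Let $\tau_2=\tau_1+6hJ+1$, and let $Y^\circ$ solve $\dot Y^\circ=H(Y^\circ)$ on $[\tau_1,\tau_2]$, starting from $\hat Y_{\tau_1}$. For $\theta\in[1,2]$, both $\lambda$ and the product networks vanish exactly. So along $Y^\circ$ the scale $w$ is constant, $\dot\theta=1/\Delta$, and $z$ solves the equation of Lemma~\ref{lem:plane}(ii) exactly. Gronwall's inequality gives
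\[
\|\hat Y-Y^\circ\|\le\nu e^{L_1(6hJ+1)}\le C\nu e^{\Delta/4}\quad\text{on }[\tau_1,\tau_2].
\]
On this interval $w\ge GUe^{\Delta/2}/2$, so the $z$-coordinates of the two paths differ by $O(\delta)$.

After $\tau_2$ we have $\Delta(\theta-1)\ge6hJ$ by \eqref{eq:clock}. So $z$ again moves by only $O(K^{-1/2})$. At time $3\Delta$ its first coordinate is within $3/16+O(K^{-1/2})$ of $b_\sn$, and $w=GU(1+O(\delta/Z))$. Since $u=z_1w/G$ and $3/16<1/5$, the last claim follows. The norm bounds follow from \eqref{eq:clock}, because $|\chi|\le4w$ and $|u|,|v|\le w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:table}}\label{app:table}

\textbf{Step 1: time scale and encoding.}
We construct an $s$-light network $\Phi(\tau,a,x)$. Its Lipschitz constants in $a$ and $x$, and its norm at $a=0$, will be at most a constant $L_0\ge1$ that depends only on $d$. Put
\[
\omega=\min\{1,\ell_1,\ell_2\}/L_0,\qquad f(t,a,x)=K\omega\,\Phi(\omega Kt,a,x).
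\]
Then $f\in\cF_{K,s}$. The process $Y_\tau=\bar a^x_{\tau/(\omega K)}$ solves $dY=\Phi(\tau,Y,x)\,d\tau+dM$ on $[0,\mathcal T]$, where $\mathcal T=\omega KT$. Here $M$ is a continuous martingale with covariation rate $\sigma\sigma^\top/(\omega K)$.

Let $\beta=8\lceil R_0K+1\rceil$ and $Q=\beta^d$. Give the entry $y=y((k_1,\dots,k_m)/q,\iota)$ the address and the code
\[
\sn=\sum_{l=1}^mk_l(q+1)^{l-1}+\iota(q+1)^m,\qquad b_\sn=\sum_{l=1}^de_l\beta^{d-l},
\]
where $e_l$ is an integer nearest to $Ky_l$. Then $|e_l|\le\beta/8$ and $|b_\sn|\le Q$. For $2\le l\le d$ define the $6$-Lipschitz decoder
\[
E_l(u)=U\Big[\Rd\Big(\frac u{U\beta^{d-l}}\Big)-\beta\Rd\Big(\frac u{U\beta^{d-l+1}}\Big)\Big].
\]
Since $\frac{\beta/8}{\beta-1}+\frac1{4\beta}\le\frac14$, we have $E_l(u)=Ue_l$ whenever $|u/U-b_\sn|\le1/4$.

Let $J=\lceil c_1D/\log K\rceil$, so that $sJ\ge N$. Replacing $s$ by $\min\{s,N\}$, we may assume that $s$ is polynomial. Set $b_\sn=0$ for $\sn\ge N$. We take $C_1$ and $K_0$ so large that $c_1D/\log K\ge2^m$. Since $h=O(\log K)$, a small $c_1$ then gives $\Delta=24L_1hJ\le\min\{D,\mathcal T/6\}$. Take $P,G,H$ from Lemmas~\ref{lem:plane} and~\ref{lem:lift}.

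\textbf{Step 2: the schedule.}
Divide $[0,\mathcal T]$ into the consecutive phases below. Coordinates that are not mentioned have zero drift. The four reading phases are run in turn for $l=1,\dots,m$. If $I>1$, they are also run for $l=0$, with $x_0:=0$.
\begin{center}
\begin{tabular}{lll}
\toprule
Phase&Field&Duration\\
\midrule
reset&$\dot a=-a$&$\ell$\\
read $l$: clear&$\dot u=-u$&$\ell$\\
read $l$: integrate&$\dot u=x_l$&$\ell$\\
read $l$: amplify&$\dot u=u$&$\log A$\\
read $l$: record&$\dot v=UP\varphi_l(u)$&$1$\\
prepare&$\dot u=-u$,\quad $\dot w=\min\{w_++1,\ GU-w\}$&$\ell$\\
look up&$\dot a=H(a)$&$3\Delta$\\
decode&$\dot a_l=E_l(u)-a_l$ for $2\le l\le d$&$\ell$\\
rescale&$\dot u=-u$&$(d-1)\log\beta$\\
contract&$\dot a=-a$&$\log(UK)$\\
\bottomrule
\end{tabular}
\end{center}
With $\eta=K^{-1-3/\alpha}$, the reading functions are
\[
\varphi_l(u)=(q+1)^{l-1}\Rd_\eta\Big(\min\Big\{q,\frac{qu_+}{A\ell}\Big\}\Big)\quad(l\ge1),\qquad
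\varphi_0(u)=(q+1)^m\Rem_I\Big(\Rd_\eta\Big(\frac{K^2Iu}A\Big)\Big).
\]
Choose a polynomial $A\ge K^3I/\eta$ such that every $UP\varphi_l$ is $1$-Lipschitz for all $\ell\ge1$. Then choose $\ell$ so that the durations sum to $\mathcal T$. Since $3\Delta\le\mathcal T/2$, we have $\ell\asymp K$.

Let $F_k$ run over the fields of the phases other than look up. Let $g_k$ be the gate of the corresponding time interval, with ramp $1/(A\Gamma K)$, where $\Gamma=K^2(A+G)U$. Define
\[
\Phi(\tau,a,x)=H(a)+\sum_k\clip_{\Gamma g_k(\tau)}\big(F_k(a,x)-H(a)\big).
\]
This network is $s$-light. At most one gate is open at a time. Each $F_k$ has a Lipschitz constant depending only on $d$, and $\|F_k(0,x)\|\le1$. This gives $L_0$.

We absorb the ramps into the noise. Replacing $g_k$ by the indicator of its interval changes $\Phi$ by $O(\Gamma)$, and only on the ramps. Hence $Y$ solves the equation with these sharp gates, driven by a path $\widetilde M$ such that $\widetilde M-M$ has total variation at most $1/A$. With sharp gates, the field in the look-up phase is $H$ everywhere. In any other phase it equals $F_k$ on the ball of radius $c\Gamma$. The solutions computed below have norm $O(AK+GU)=o(\Gamma)$ in those phases. By uniqueness for Lipschitz integral equations, they coincide with $Y$.

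\textbf{Step 3: the good event.}
Consider the first three phases of read $l$, and let the middle one be $[\tau',\tau'']$. On these three phases set $\phi(\tau)=\exp(-\operatorname{dist}(\tau,[\tau',\tau'']))$. Define
\[
\Xi_l=\int\phi\,dM^1,\qquad\xi_l=q(x_l+\Xi_l/\ell)\quad(l\ge1),\qquad\xi_0=K^2I\,\Xi_0 .
\]
Let $k_l$ be an element of $\{0,\dots,q\}$ nearest to $\xi_l$, and put $\hat X=(k_1,\dots,k_m)/q$. Let $\iota$ be the integer nearest to $\xi_0$, reduced modulo $I$. If $I=1$, put $\iota=0$.

We have $\E\Xi_l^2\le\Lambda T$ and $|\hat X_l-x_l|\le|\Xi_l|/\ell+1/(2q)$. If $x\in\cX_q$, then $\hat X_l\ne x_l$ forces $|\Xi_l|\ge\ell/(2q)$. This proves (ii).

If $I>1$, the $\Xi_l$ are Wiener integrals of deterministic functions over disjoint intervals. They are independent Gaussians with variance at least $c$. So the density of $\xi_0$ has total variation $O(1/(K^2I))$. Comparing a Riemann sum with the integral, the law of $\xi_0$ modulo $I$ has density $(1+O(K^{-2}))/I$. This proves (iii).

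Let $\Omega_0$ be the event on which all of the following hold:
\begin{itemize}
\item $\|Y_0\|\le K$ and $\sup_\tau\|M_\tau\|\le\nu/4$;
\item each $\xi_l$ with $l\ge1$ is at distance at least $2\eta$ from $\{\frac12,\frac32,\dots,q-\frac12\}$;
\item if $I>1$, then $\xi_0$ is at distance at least $2\eta$ from $\mathbb Z+\frac12$.
\end{itemize}
The first condition fails with probability $O(K^{-2})$, by Markov's inequality and the exponential martingale inequality. For the second, apply Lemma~\ref{lem:ball} with $j=\phi^2/(\omega K)$, whose integral is at least $c$. The failure probability is $O(q(\eta K)^\alpha)=O(K^{-2})$. The third fails with probability $O(\eta)$ by the density bound. Thus $\sP(\Omega_0^c)\le C/K^2$. On $\Omega_0$, every increment of $\widetilde M$ has norm at most $\nu$.

\textbf{Step 4: the path on the good event.}
After the reset, $Y=O(\nu)$. By variation of constants, throughout the record phase of read $l$,
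\[
u/A=\ell x_l+\Xi_l+O(\nu/A).
\]
Here the earlier value of $u$ is negligible, since it is polynomial and is multiplied by $e^{-\ell}$. Also $|\Xi_l|\le\nu$, because $\phi$ is unimodal and at most $1$. The error $O(\nu/A)$ changes the argument of $\Rd_\eta$ by less than $\eta$. So $\varphi_l(u)$ is constant during this phase. It equals $k_l(q+1)^{l-1}$ for $l\ge1$ and $\iota(q+1)^m$ for $l=0$. After all the reads, $v=UP\sn+O(\nu)$, where $\sn$ is the address of $(\hat X,\iota)$.

In the prepare phase, $u$ returns to $O(\nu)$. Let $\hat w$ be $w$ minus the noise accumulated in this phase. It starts at $O(\nu)$. Its derivative is at least $1$ while $\hat w\le2\nu$, and at least $\hat w/2$ while $2\nu\le\hat w\le GU/2$. Above $GU/2$ the derivative is $GU-\hat w+O(\nu)$. So $w=GU+O(\nu)$ from time $O(\nu+\log K)=o(\ell)$ onward.

Lemma~\ref{lem:lift} now applies to the look-up phase. Consequently $|u/U-b_\sn|\le1/5+\nu/U\le1/4$ during the decode phase, which ends with $a_l=Ue_l+O(\nu)$ for $l\ge2$. After the rescale phase, $Y=U(e_1,\dots,e_d)+O(U)$. The last phase gives
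\[
Y_{\mathcal T}=y(\hat X,\iota)+O(1/K)+\int_{\mathcal T-\log(UK)}^{\mathcal T}e^{-(\mathcal T-\tau)}\,dM_\tau .
\]
The integral has second moment at most $d\Lambda/(2\omega K)$. Together with $\sP(\Omega_0^c)\le C/K^2$, this proves (i).

Finally, on $\Omega_0$ the whole path has norm at most $K^Ce^{\Delta/2}\le K^C\sqrt R\le R$, provided $C_1\ge2C$. Since $\sP(\Omega_0^c)\le1/K$, we have $f\in\cF^R_{K,s}$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The Bellman gap is at most $2r_{\max}/(1-\gamma)$. By Assumption~\ref{ass:mdp}, it is therefore at most $C(\|a-g^\star(x)\|^2\wedge1)$. Telescoping the Bellman equation gives
\[
V^\star(\rho)-V(f)=\E^{\pi_f}\sum_{j\ge0}\gamma^j\big(V^\star(x_j)-Q^\star(x_j,a_j)\big)
\le C\sup_x\E\big[\|\bar a_T^x-g^\star(x)\|^2\wedge1\big].
\]
Apply Theorem~\ref{thm:table} with $I=1$, with $y=g^\star$ on $\cX_q$, and with the largest admissible $q$. The right side is $O(1/K+1/q^2)$, which is the first claim.

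For the second claim, we use that every law on the cube is within $CI^{-1/d}$ in $W$ of a uniform law on $I$ points \cite{chev}. We recall the argument. For $j=I,\dots,1$, mass $j/I$ remains to be placed. Split the cube into $\lfloor j^{1/d}\rfloor^d\le j$ equal cubes. One of them holds remaining mass at least $1/I$, and we move mass $1/I$ to its center. The total cost is at most $CI^{-1}\sum_jj^{-2/d}\le CI^{-2/d}$, since $d>2$.

Take $I=q^d$ with the largest admissible $q$. Let $y(x',\cdot)$ list such points for $\pi(\cdot|x')$, and let $\mu_{x'}$ be their uniform law. By Theorem~\ref{thm:table} and the convexity of $W^2$,
\[
W\big(\pi_f(\cdot|x),\pi(\cdot|x)\big)^2\le\frac CK+C\,\E\,W\big(\mu_{\hat X},\pi(\cdot|x)\big)^2\le\frac CK+\frac C{q^2}.
\]
This proves the second claim.\qed

\subsection{Proofs of Proposition~\ref{prop:cells} and Corollary~\ref{cor:cap}}\label{app:cells}

There are at most $\exp(Cs\sL^2)$ choices of an architecture and of the positions of its nonzero parameters. For each choice, changing the parameters one layer at a time gives, as in \cite[Lemma~5]{sh},
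\begin{equation}\label{eq:param}
\|\Psi_\theta(t,a,x)-\Psi_{\theta'}(t,a,x)\|\le e^{C\sL^2}(1+\|a\|)\,\|\theta-\theta'\|_\infty .
\end{equation}
Cut the parameter box into cubes of side $\varepsilon e^{-C'\sL^2}/\varrho$, with $C'$ large. The number of cells is as claimed. Two drifts $f,g$ in one cell differ by at most $\varepsilon\sqrt{\kappa/T}$ on $\{\|a\|\le\varrho\}$.

Consider the process that uses $f$ until it leaves this ball and uses $g$ afterwards. By Girsanov's theorem, its relative entropy with respect to the $g$-process is at most $\varepsilon^2/2$. It agrees with the $f$-process outside an event of probability $p_f(x,\varrho)$. Pinsker's inequality gives the total variation bound. For the last assertion, Gronwall's inequality gives
\[
\sup_t\|\bar a_t^x\|\le e^{KT}\Big(\|\bar a_0^x\|+K\ell_1T+\sup_t\Big\|\int_0^t\sigma\,dB\Big\|\Big),
\]
and we apply Markov's inequality. This proves the proposition.

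Take $\varepsilon=1/K$ and $\varrho=\min\{R,Ke^{CK}\}$. We obtain:
\begin{equation}\label{eq:cells}
\cF^R_{K,s}\text{ splits into at most }\exp(CsD\sL^3)\text{ cells of diameter at most }2/K\text{ in }\sup\nolimits_x\TV .
\end{equation}
This is the upper bound of the corollary. For the lower bound, take $I=1$ and the largest admissible $q\le cK$. Use the $2^N$ tables $y(x)=(\varsigma_x,0,\dots,0)$ with $\varsigma\in\{\pm1\}^{\cX_q}$. By Theorem~\ref{thm:table}, if $c$ is small, the first coordinate of the action at $x\in\cX_q$ has sign $\varsigma_x$ with probability at least $3/4$. So distinct tables give policies at distance at least $1/2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For a $1$-Lipschitz $g:\cX\to[-1,1]^d$, consider the reward $r(x,a)=-(\|a-g(x)\|^2\wedge1)$. Let all states be independent and uniform, whatever the actions. This MDP lies in $\mathfrak M$. The value gap of $\pi$ is $\overline W(\pi,\delta_g)^2/(1-\gamma)$, where
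\[
\overline W(\pi,\pi')^2=\int_\cX W\big(\pi(\cdot|x),\pi'(\cdot|x)\big)^2dx .
\]
So all the claims reduce to lower bounds in the metric $\overline W$.

\textbf{Step 1: the noise floor.}
This bound is due to \cite{vu}; we include a short proof for the target $g=0$. Let $t_0=T-b/K$ with $0<b\le1$. Let $M_t=\int_{t_0}^t\sigma\,dB$, and let $\phi$ be the noiseless flow started from $\bar a^x_{t_0}$. By Gronwall's inequality,
\[
\|\bar a^x_T-\phi_T-M_T\|\le(e^b-1)\sup_t\|M_t\| .
\]
By Doob's inequality, this exceeds $b/\sqrt K$ with probability at most $Cb$. Conditionally on the past at $t_0$, Lemma~\ref{lem:ball} gives $\sP(|\phi^1_T+M^1_T|\le2b/\sqrt K)\le Cb^{\alpha/2}$. For a small constant $b$, we get $\|\bar a^x_T\|\ge b/\sqrt K$ with probability at least $1/2$. Hence $\overline W(\pi_f,\delta_0)^2\ge c/K$ for every $f\in\cF_{K,s}$.

\textbf{Step 2: separated targets.}
Split $\cX$ into $k^m$ cubes of side $1/k$, where $k\ge8$. Let $\varphi(x)$ be the distance from $x$ to the boundary of its cube. For deterministic targets put $\mathcal Z=\{0\}$ and $p=m$. For stochastic targets put $\mathcal Z=\{0,1/k,\dots,(k-1)/k\}^d$ and $p=m+d$.

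Assign a sign to each of the $k^p$ pairs consisting of a cube and a point $z\in\mathcal Z$. Write $\varsigma_z(x)$ for the sign of $z$ and the cube of $x$. Let $\pi^\varsigma(\cdot|x)$ be uniform on the points
\[
z+\big(\tfrac14\varsigma_z(x)\varphi(x),0,\dots,0\big),\qquad z\in\mathcal Z .
\]
Each point is $1$-Lipschitz in $x$, so these targets are admissible. Each point is also within $1/(8k)$ of its $z$. Hence matching equal $z$ is an optimal coupling between two such targets. By the Varshamov--Gilbert bound \cite[Lemma~2.9]{tsy}, there are at least $2^{k^p/8}$ sign patterns that pairwise differ in at least one eighth of the positions. Their targets are pairwise at distance at least $c/k$ in $\overline W$.

\textbf{Step 3: counting.}
Suppose that each of these targets, and $\delta_0$, is within $\varepsilon$ in $\overline W$ of some $\pi_f$ with $f\in\cF^R_{K,s}$. Take $k=\lceil C(sD\sL^3)^{1/p}\rceil$, so that the patterns outnumber the cells in \eqref{eq:cells}. Two of the drifts then share a cell. Since $W^2\le\TV$,
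\[
c/k\le2\varepsilon+\sqrt{2/K}.
\]
Step~1 gives $\varepsilon^2\ge c/K$. Together these yield $\varepsilon^2\ge c(1/K+1/k^2)$, which proves (a).

\textbf{Step 4: dimension one.}
Let $\Psi^0(a)$ be the network $\Psi$ with $t$, $x$ and all biases set to zero. Then $|f-K\Psi^0|\le b:=e^{C\sL^2}$. By homogeneity, $\Psi^0(a)=\lambda a$ on $a\ge0$ for some $\lambda\in\R$. With probability at least $1-1/K$, we have $|\bar a_0^x|+2\sup_t|\int_0^t\sigma\,dB|\le K$. Work on this event, and put $\varrho=K+bT+2$.

If $\lambda\le0$, the drift is at most $b$ on $a\ge0$, so the path never exceeds $K+bT$. If $\lambda>0$, the drift is at least $-b$ on $a\ge0$, so a path that reaches $\varrho$ stays at or above $2$. The negative half-line is symmetric. The targets are supported in $[-1,1]$, so
\[
p_f(x,\varrho)\le\sP(|\bar a^x_T|\ge2)+1/K\le W\big(\pi_f(\cdot|x),\pi^\varsigma(\cdot|x)\big)^2+1/K .
\]
With this $\varrho$ and accuracy $1/K$, Proposition~\ref{prop:cells} gives $\exp(Cs\sL^3)$ cells. Repeat Step~3 with $k=\lceil C(s\sL^3)^{1/m}\rceil$. It gives $c/k\le2\varepsilon+\sqrt{\varepsilon^2+2/K}$, and (b) follows.

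\textbf{Step 5: one-pass policies.}
Couple two one-pass policies through the same $\zeta$. By \eqref{eq:param}, these policies split into $\exp(Cs\sL^3)$ cells of $\overline W$-diameter at most $e^{-\sL^2}$. With $k$ as in Step~4 we get $c/k\le2\varepsilon+e^{-\sL^2}$. The last term is $o(1/k)$, which proves (c).\qed

\section{Proofs for Section~\ref{sec:stat}}\label{app:stat}

\subsection{Proof of Theorem~\ref{thm:stat}(a)}

We may assume $n\ge2$. Apply Proposition~\ref{prop:cells} with $\varepsilon=1/n$ and $\varrho=\min\{R,ne^{CK}\}$. Choose one element of $\mathcal G$ from each cell that meets $\mathcal G$. The resulting set has log-cardinality at most $CsD\log^3(eKsn)$. Every $f\in\mathcal G$ has a representative $g$ with
\[
\sup_x\TV\big(\pi_f(\cdot|x),\pi_g(\cdot|x)\big)\le\varepsilon':=2/n+\mathbf 1_{\{R<\infty\}}/K .
\]
Couple the two trajectories until their actions first differ. They have differed by step $j$ with probability at most $(j+1)\varepsilon'$. Hence $|V(f)-V(g)|\le2r_{\max}\varepsilon'/(1-\gamma)^2$.

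For each representative $g$, the quantity $\widehat V_n(g)$ is an average of $n$ independent variables with mean $V(g)$, bounded by $r_{\max}/(1-\gamma)$. Hoeffding's inequality and a union bound complete the proof.\qed

\subsection{Proof of Theorem~\ref{thm:stat}(b)}

We use Assouad's method \cite{tsy}. Let $q$ be the largest integer with
\[
N=(q+1)^m\le c\min\{sD/\log K,\ K^m,\ n\},
\]
where $c$ is a small constant. Then $q\ge1$ when $C_1$, $K_0$ and $n$ are large. Let $\rho$ be uniform on $\cX_q$ and $b=\frac14\sqrt{N/n}$.

Fix $\varsigma\in\{\pm1\}^{\cX_q}$. A seed consists of a state $X\sim\rho$, a sign $Y$ with $\E[Y|X=x]=b\varsigma_x$, and independent noise for the policy. The reward of action $a$ is $Y\clip_1(a_1)$. We let the learner see all $n$ seeds in full. The value of a policy is
\[
V^\pi(\rho)=\frac bN\sum_{x\in\cX_q}\varsigma_x\psi_\pi(x),\qquad
\psi_\pi(x)=\int\clip_1(a_1)\,\pi(da|x)\in[-1,1].
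\]

If one sign $\varsigma_x$ is flipped, the relative entropy between the two laws of the data is
\[
\frac nN\,b\log\frac{1+b}{1-b}\le\frac{3nb^2}N=\frac3{16}.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Averaging over uniform $\varsigma$ gives $\E[\varsigma_x\psi_{\widehat\pi}(x)]\le1/2$ for each $x$. So some $\varsigma$ has $\E V^{\widehat\pi}(\rho)\le b/2$.

For this $\varsigma$, apply Theorem~\ref{thm:table} with $I=1$ and $y(x)=(\varsigma_x,0,\dots,0)$. The resulting $f\in\cF^R_{K,s}$ satisfies, at every $x\in\cX_q$,
\[
\varsigma_x\psi_{\pi_f}(x)\ge1-2\sP(\hat X\ne x)-2\E\big[\|\bar a^x_T-y(\hat X)\|\wedge1\big]
\ge1-\frac{Cq^2}{K^2}-\frac C{\sqrt K}\ge\frac34 .
\]
Hence $V(f)-\E V^{\widehat\pi}(\rho)\ge b/4$, which is the claim.\qed

\end{document}
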